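# A Short Proof of the LSE Guarantee for Level Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LSE algorithm of Gotovos, Casati, Hitz and Krause decides where a function drawn from a Gaussian process (GP) lies above a threshold. Their main theorem bounds its number of iterations and shows that its output is $\epsilon$-accurate with high probability. We give a short, self-contained proof with the same constants. The original proof and its later simplification both show that every confidence interval is correct at every iteration. We do without this statement: each point is classified once, by one endpoint of one interval, so one Gaussian tail bound per point suffices. Termination takes a single chain of inequalities. The proof also shows that the confidence parameter need not grow with time.

## 1 Introduction

In level set estimation, noisy and expensive measurements are used to find where an unknown function exceeds a given level, for instance where the algae concentration in a lake is harmful. For this task, Gotovos *et al.* [2013] introduced the LSE algorithm. Their main result, Theorem 1, bounds its running time in terms of the maximum information gain and guarantees its accuracy.

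The original proof consists of seven lemmas, two of them imported from Srinivas *et al.* [2010], and two corollaries. For accuracy, it constructs an event on which all confidence intervals contain the function at all times. For termination, it shows that the *ambiguity* of the selected point is nonincreasing, derives a decay rate by Cauchy–Schwarz, and converts the rate into a stopping time.

Our proof starts from the observation that, although LSE intersects all past intervals, only the newest one can cause a point to be classified. Every label is therefore justified by the posterior at the moment it is assigned, and it does not matter whether any other interval was correct.

**Related work.** The closest work, and the simplest earlier proof we know of, is that of Hayashi *et al.* [2022]. Their Theorem 2 obtains termination from a lower bound on the information gain, for any rule that samples unclassified points. The insight that the ambiguity rule is irrelevant is theirs, and we claim no new idea in the termination half. For accuracy, they keep the simultaneous confidence event (their Corollary 1), which also remains in use in recent work on related problems [Nguyen *et al.*, 2026]. Our saving over their argument is in this half. We remove the event, the union bound over iterations, the series $\sum_t t^{-2}$ that pays for it, and the need for the intersected regions to contain the function.

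Counting high-variance samples by information gain also appears in GP bandits [Cai *et al.*, 2021; Flynn and Reeb, 2024]. The product formula and the concavity bound in our termination step are those of Srinivas *et al.* [2010], and we rederive both.

That posterior probabilities remain valid at data-dependent stopping times is a classical Bayesian principle [Rouder, 2014; Hendriksen *et al.*, 2021]. Iwazaki *et al.* [2019] and Ishibashi *et al.* [2025] give accuracy guarantees with no time-dependent parameter for other level set algorithms, which do not intersect intervals. Wurth *et al.* [2026] account for eliminations in Bayesian racing as we do for labels. Our Lemma 1 is what makes this principle apply to LSE itself.

**Contributions.**

- We prove Theorem 1 of Gotovos *et al.* [2013] in full. Beyond the standard GP formulae, we use a Schur complement, Bernoulli's inequality and a Gaussian tail bound.
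- We show that the same proof allows a constant confidence parameter and an arbitrary kernel.

## 2 Background and Problem Statement

Let $D$ be a finite nonempty set, $f:D\to\mathbb R$ an unknown function, and $h\in\mathbb R$ a threshold. We seek a partition $(\hat H,\hat L)$ of $D$ into points above and below $h$. Its loss at $x$ is

$$\ell_h(x)=\begin{cases}\max\{0,\,h-f(x)\}, & x\in\hat H,\\ \max\{0,\,f(x)-h\}, & x\in \hat L,\end{cases}$$

and it is *$\epsilon$-accurate* if $\ell_h(x)\le\epsilon$ for all $x\in D$.

**Gaussian processes.** Let $f\sim\mathcal{GP}(0,k)$. Measuring at $x_t$ returns $y_t=f(x_t)+n_t$, where the $n_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $f$, and $\sigma>0$. Probabilities are over both $f$ and the noise. We assume $k(x,x)\le1$. Gotovos *et al.* use this normalization tacitly in their Lemma 5, and their theorem is false without it (Section 4.2).

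Write $K_t=[k(x_i,x_j)]_{i,j\le t}$, $\boldsymbol k_t(x)=[k(x_i,x)]_{i\le t}$ and $\boldsymbol y_t=[y_i]_{i\le t}$. Given $\boldsymbol y_t$, the value $f(x)$ is Gaussian [Rasmussen and Williams, 2006], with mean and variance

$$\mu_t(x)=\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol y_t,\tag{1}$$

$$\sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol k_t(x).\tag{2}$$

Here $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. This also holds when each $x_i$ is a function of $\boldsymbol y_{i-1}$, because the likelihood is still proportional to $\prod_i\exp(-(y_i-f(x_i))^2/(2\sigma^2))$.

For fixed points, the information gain $I(\boldsymbol y_t;f)$ is the entropy of $\mathcal N(0,K_t+\sigma^2I)$ minus that of $\mathcal N(0,\sigma^2I)$. Its maximum over $t$ measurements, with repeated points allowed, is therefore

$$\gamma_t=\max_{x_1,\dots,x_t\in D}\ \tfrac12\log\det(I+\sigma^{-2}K_t).\tag{3}$$

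## 3 The LSE Algorithm

We recall the algorithm of Gotovos *et al.* [2013], which has parameters $\epsilon>0$ and $\beta_t>0$. It maintains a set $U_t$ of unclassified points, starting from $U_0=D$. Iteration $t\ge1$ forms the intervals $Q_t(x)=[q_t^-(x),q_t^+(x)]$, where

$$q_t^\pm(x)=\mu_{t-1}(x)\pm\beta_t^{1/2}\sigma_{t-1}(x).$$

**Classification.** Each $x\in U_{t-1}$ is tested using the endpoints of the region $C_t(x)=\bigcap_{i\le t}Q_i(x)$:

$$\max_{i\le t}q_i^-(x)>h-\epsilon,\tag{H}$$

$$\min_{i\le t}q_i^+(x)\le h+\epsilon.\tag{L}$$

If (H) holds, $x$ goes permanently into $\hat H$. Otherwise, if (L) holds, it goes permanently into $\hat L$. The points that fail both tests form $U_t$.

The original pseudocode writes the left-hand sides as $\min C_t(x)$ and $\max C_t(x)$, which leaves the case of an empty intersection unspecified. In that case $Q_t(x)$ lies wholly on one side of $[h-\epsilon,h+\epsilon]$, and the tests above assign $x$ to that side.

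**Sample selection.** If $U_t=\varnothing$, the algorithm stops. Otherwise it measures a point $x_t\in U_t$ that maximizes the ambiguity $\min\{\max C_t(x)-h,\ h-\min C_t(x)\}$, with ties broken by any fixed rule. We use only that $x_t$ lies in $U_t$ and is determined by $\boldsymbol y_{t-1}$.

**Theoretical analysis.** The result to be proved is the following.

**Theorem 1** [Gotovos *et al.*, 2013]**.** *Fix $h\in\mathbb R$, $\delta\in(0,1)$ and $\epsilon>0$. Put $\beta_t=2\log(|D|\pi^2t^2/(6\delta))$ and $C_1=8/\log(1+\sigma^{-2})$, and let $T$ be the least positive integer with*

$$\frac{T}{\beta_T\gamma_T}\ge\frac{C_1}{4\epsilon^2}.\tag{4}$$

*Then LSE always stops within $T$ iterations, and*

$$\Pr\Big\{\max_{x\in D}\ell_h(x)\le\epsilon\Big\}\ge1-\delta.$$

The proof is in Appendix A and looks only at the newest interval of each point. If that interval covers $[h-\epsilon,h+\epsilon]$, the point has large variance, and $T$ measurements of such points would yield more information than $\gamma_T$. Once it ceases to do so, the point is labeled, and a loss above $\epsilon$ requires $f(x)$ to fall in one tail of its current posterior.

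The integer $T$ exists. Indeed, $K_t$ has rank at most $|D|$ and trace at most $t$, so $\gamma_t\le\frac{|D|}2\log(1+t\sigma^{-2})$. If $\gamma_T=0$, the left side of (4) is read as $+\infty$.

## 4 Extensions

The proof never uses the growth of $\beta_t$, and it uses $k(x,x)\le1$ only to reach the form (4). It therefore also gives the following, where $Z$ denotes a standard normal variable.

**Theorem 2.** *Let $k$ be any kernel on $D$. Run LSE with a constant $\beta_t=\beta>0$ and any rule that selects $x_t\in U_t$ as a function of $\boldsymbol y_{t-1}$. Then it stops within $T$ iterations, where $T$ is the least positive integer with*

$$T\log\Big(1+\frac{\epsilon^2}{\sigma^2\beta}\Big)\ge2\gamma_T,\tag{5}$$

*and $\Pr\{\ell_h(x)>\epsilon\}\le\Pr\{Z>\beta^{1/2}\}$ for every $x\in D$.*

### 4.1 Constant Confidence Parameter

The choice $\beta=2\log(|D|/\delta)$ already gives $\epsilon$-accuracy with probability at least $1-\delta$, so the $\log t$ term in $\beta_t$ is unnecessary. Theorem 2 also covers the value $\beta^{1/2}=3$ that Gotovos *et al.* used in their experiments. Under the GP model, the expected fraction of points with loss above $\epsilon$ is then below $0.14\%$.

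### 4.2 Unnormalized Kernels

Unlike (5), condition (4) needs the normalization. Let the values $f(x)$ be independent with variance $3$, and take $\sigma=1$, $h=0$ and $\epsilon^2=2\beta_1$ in Theorem 1. Then $\gamma_1=\log2$, and (4) holds with $T=1$. However, a point that has not been measured has $q_t^\pm(x)=\pm(3\beta_t)^{1/2}$ and fails both tests. LSE therefore makes at least $|D|$ measurements.

## 5 Conclusion

The guarantee for LSE follows from one determinant bound and one tail bound per point, with no confidence statement that is uniform in time. The accuracy argument relies on $f$ being drawn from the prior and on the threshold being fixed, both of which are hypotheses of Theorem 1. We make no claim about the implicit-threshold variant of LSE.

## References

[Cai *et al.*, 2021] Xu Cai, Selwyn Gomes, and Jonathan Scarlett. Lenient regret and good-action identification in Gaussian process bandits. In *ICML*, 2021.

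[Flynn and Reeb, 2024] Hamish Flynn and David Reeb. Tighter confidence bounds for sequential kernel regression. *arXiv:2403.12732*, 2024.

[Gotovos *et al.*, 2013] Alkis Gotovos, Nathalie Casati, Gregory Hitz, and Andreas Krause. Active learning for level set estimation. In *IJCAI*, 2013. Long version.

[Hayashi *et al.*, 2022] Tatsuya Hayashi, Naoki Ito, Koji Tabata, Atsuyoshi Nakamura, Katsumasa Fujita, Yoshinori Harada, and Tamiki Komatsuzaki. Gaussian process classification bandits. *arXiv:2212.13157*, 2022.

[Hendriksen *et al.*, 2021] Allard Hendriksen, Rianne de Heide, and Peter Grünwald. Optional stopping with Bayes factors: A categorization and extension of folklore results, with an application to invariant situations. *Bayesian Analysis*, 2021.

[Ishibashi *et al.*, 2025] Hideaki Ishibashi, Kota Matsui, Kentaro Kutsukake, and Hideitsu Hino. An $(\epsilon,\delta)$-accurate level set estimation with a stopping criterion. *arXiv:2503.20272*, 2025.

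[Iwazaki *et al.*, 2019] Shogo Iwazaki, Yu Inatsu, and Ichiro Takeuchi. Bayesian experimental design for finding reliable level set under input uncertainty. *arXiv:1910.12043*, 2019.

[Nguyen *et al.*, 2026] Quoc Phong Nguyen, Sunil Gupta, Bryan Kian Hsiang Low, Patrick Jaillet, and Svetha Venkatesh. Optimistic predicate logic: Rethinking multi-objective Bayesian optimization. *arXiv:2612.02926*, 2026.

[Rasmussen and Williams, 2006] Carl Edward Rasmussen and Christopher K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[Rouder, 2014] Jeffrey Rouder. Optional stopping: No problem for Bayesians. *Psychonomic Bulletin & Review*, 2014.

[Srinivas *et al.*, 2010] Niranjan Srinivas, Andreas Krause, Sham Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

[Wurth *et al.*, 2026] Jonathan Wurth, Helena Stegherr, Neele Kemper, Michael Heider, and Jörg Hähner. Pareto-optimal anytime algorithms via Bayesian racing. *arXiv:2603.08493*, 2026.

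## A Proof of Theorem 1

**Lemma 1.** *For $x\in U_{t-1}$, test (H) is equivalent to $q_t^-(x)>h-\epsilon$, and test (L) is equivalent to $q_t^+(x)\le h+\epsilon$.*

*Proof.* No index $i<t$ satisfies either inequality, or $x$ would have been classified earlier. □

**Lemma 2.** *LSE stops within $T$ iterations.*

*Proof.* Otherwise it selects $x_t\in U_t$ for every $t\le T$. Since $x_t$ fails both tests, $Q_t(x_t)$ is longer than $2\epsilon$, so

$$\sigma_{t-1}^2(x_t)>\epsilon^2/\beta_t\ge v:=\epsilon^2/\beta_T.$$

Taking $t=1$ shows that $v<1$. By (2), the Schur complement of $I+\sigma^{-2}K_{t-1}$ in $I+\sigma^{-2}K_t$ is $1+\sigma^{-2}\sigma_{t-1}^2(x_t)$. Hence, by (3),

$$e^{2\gamma_T}\ge\det(I+\sigma^{-2}K_T)=\prod_{t=1}^T\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)>(1+v\sigma^{-2})^T\ge(1+\sigma^{-2})^{vT}.\tag{6}$$

The last step is Bernoulli's inequality, $(1+s)^v\le1+vs$ for $s\ge0$ and $0\le v\le1$. But (4) says exactly that $(1+\sigma^{-2})^{vT}\ge e^{2\gamma_T}$, a contradiction. □

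**Lemma 3.** *For every $x\in D$, $\ \Pr\{\ell_h(x)>\epsilon\}\le\Pr\{Z>\beta_1^{1/2}\}$, where $Z\sim\mathcal N(0,1)$.*

*Proof.* Let $A_t$ be the event that $x$ is classified at iteration $t$. Both $A_t$ and the label assigned on it are determined by $\boldsymbol y_{t-1}$. On $A_t$, by Lemma 1, a loss above $\epsilon$ implies

$$f(x)<h-\epsilon<q_t^-(x)\ \text{ if } x\in\hat H,\qquad f(x)>h+\epsilon\ge q_t^+(x)\ \text{ if } x\in\hat L.$$

Given $\boldsymbol y_{t-1}$, this requires the Gaussian $f(x)$ to lie more than $\beta_t^{1/2}\ge\beta_1^{1/2}$ standard deviations from its mean, on a prescribed side. Therefore

$$\Pr\big(A_t\cap\{\ell_h(x)>\epsilon\}\big)\le\Pr(A_t)\,\Pr\{Z>\beta_1^{1/2}\}.$$

The events $A_t$ partition the sample space, so summing over $t$ proves the claim. □

For $b>0$, Markov's inequality gives $\Pr\{Z>b\}\le e^{-b^2}\,\mathbb E e^{bZ}=e^{-b^2/2}$. The bound in Lemma 3 is thus at most $e^{-\beta_1/2}\le\delta/|D|$. Summing over $x\in D$ gives the accuracy claim of Theorem 1, and Lemma 2 gives the termination claim. □

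## B Proof of Theorem 2

The rank and trace bound of Section 3 gives $\gamma_t=O(\log t)$ for any kernel on $D$, so $T$ exists. If the algorithm does not stop within $T$ iterations, then (6) holds without its last step, with $v=\epsilon^2/\beta$. This gives $e^{2\gamma_T}>(1+v\sigma^{-2})^T$, which contradicts (5). Lemmas 1 and 3 use neither the normalization nor the ambiguity rule, and they give the bound on the loss. □
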